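# The Limits of Instance Shrinking: $d\log\log(n/d)$ Updates for Noiseless Gaussian Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoAssist accelerates training by letting an Assistant discard instances before the main model computes their gradients. We ask how many instances any such Assistant must keep. The task is homogeneous linear classification of $n$ noiselessly labelled standard Gaussian instances in dimension $d$, with $d$ and $n/d$ sufficiently large. Labels reach the learner only through the kept instances and the keep-or-discard decisions.

We prove that reaching the optimal error $O(d/n)$ requires keeping $\Omega(d\ln\ln(n/d))$ instances. This holds even if the Assistant knows all features in advance, chooses the order, and makes any number of passes. It follows that the $O(d\log\log n)$ mistake bound of Diakonikolas, Kontonis, Tzamos and Zarifis for self-directed learning on the sphere is optimal when $n\ge d^2$. For a single pass we prove the lower bound with leading constant 1. When $\ln(n/d)\ll d$, normalized SGD with a threshold on the hinge loss attains this constant. One-pass SGD that selects by gradient magnitude needs $\Omega(d\ln(n/d))$ instances.

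## 1 Introduction

Stochastic gradient descent (SGD) spends most of its time on gradients, and late in training few of them improve the model. Zhang, Yu and Dhillon [14] proposed *instance shrinking* to avoid this waste. In their AutoAssist framework, an *Assistant* inspects each labelled instance and decides whether the main model, the *Boss*, should train on it.

They prove that skipping sufficiently small gradients preserves the convergence rate of SGD on strongly convex problems. This guarantee does not say how many gradients can be saved. Their main convex example is the linear SVM, where they compare shrinking with importance sampling experimentally. They also treat gradient magnitude and loss value as interchangeable shrinking criteria.

In this paper, we determine the possible savings for linear classification of noiseless Gaussian data. For a target error $\varepsilon$, write
$$L=\ln(n/d),\qquad U=\ln(n\varepsilon/d).$$
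The answer is governed by $d\ln(L/U)$. Error of order $d/n$ is the best possible even with all labels [9], and at that error $d\ln(L/U)$ is about $d\ln\ln(n/d)$. Our contributions, for large $d$ and $L$ and for $1\le U\le L$, are as follows.

- If $L/U$ exceeds an absolute constant, every Assistant must keep $\Omega(d\ln(L/U))$ instances, whatever the Boss, the order and the number of passes (Theorem 3). This also gives a lower bound for self-directed learning (Corollary 1).
- In one pass, every Assistant must keep $d\ln(L/U)$ instances, up to an arbitrarily small relative error and an arbitrarily small multiple of $d$ (Theorem 4). Shrinking by loss value matches this when $U$ and $d/L$ are large (Theorem 2).
- One-pass SGD on the hinge loss needs $(d-2)\ln(1/\varepsilon)$ instances if it shrinks or samples by gradient magnitude (Theorem 1). So on this task the two criteria are far from equivalent.

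## 2 Related Work

For halfspaces under a spherically symmetric distribution, the modified perceptron of Dasgupta, Kalai and Monteleoni [4] makes $O(d\log(1/\varepsilon))$ updates. Yan and Zhang [13] extend it to noisy labels. Głuch and Urbanke [7] learn general VC classes from $d\,\mathrm{polylog}(1/\varepsilon)$ random counterexamples. Das et al. [3] analyze the selection of high-loss instances for smooth convex problems. Sorscher et al. [12] study offline pruning for the perceptron by the replica method.

The closest work is by Diakonikolas, Kontonis, Tzamos and Zarifis [6]. Their *self-directed* learner sees $n$ random points of the sphere, predicts their labels in an order of its choice, and makes $O(d\log\log n)$ mistakes. The idea that perceptron updates on confidently misclassified points give a doubly logarithmic count is theirs. Theorem 2 uses this idea, and adds a schedule that gives the exact constant and the dependence on $\varepsilon$.

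Our main results are the lower bounds. We know of no earlier lower bound that grows with $n$ for self-directed learning in this setting. A doubly logarithmic lower bound, also proved scale by scale, appears in the one-dimensional pricing problem of Kleinberg and Leighton [8]. Lemma 3 borrows the restricted-isometry reasoning of compressed sensing [2]. Lemma 4 uses a Gaussian change of variables in the spirit of Nazarov's perimeter bounds [10].

## 3 Gradient shrinking *vs* loss shrinking

### 3.1 Learning with an Assistant

Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors. Let $y_i=\operatorname{sign}\langle w^*,x_i\rangle$ for an unknown unit vector $w^*$.

An *assisted learner* knows all the $x_i$, may be randomized, and has unlimited computing power. In each round it picks an index $i$ and a set $B\subseteq\{-1,+1\}$. The instance is *kept* if $y_i\in B$. The learner is told whether it was kept, and if so is given $y_i$. After finitely many rounds it outputs $\hat w$. It is *$\varepsilon$-accurate* if $\mathbb E\|\hat w-w^*\|^2\le\varepsilon^2$ for every $w^*$.

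The learner is *one-pass* if round $t$ concerns instance $t$, and $B$ depends only on $x_1,\dots,x_t$, earlier outcomes and the learner's coins.

This model contains the batch generator of [14]. To keep $(x,y)$ with probability $p(x,y)$, draw a uniform $r\in[0,1]$ and let $B=\{y:r<p(x_i,y)\}$. The function $p$ may use the exact loss of the current Boss. With several passes the model also contains the choice of the highest losses in a batch, by lowering a threshold gradually. It excludes recording the losses of all discarded instances, which would reveal every label for free.

### 3.2 Shrinking by gradient magnitude

Consider a one-pass learner with unit iterates $w_t$ and a fixed start $w_1$. Its loss is $\max(c_t-y\langle w_t,x\rangle,0)$, where $c_t\ge0$ depends on the past. Call it *gradient-based* if:

- the probability of keeping an instance depends on that instance only through its gradient norm;
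- the iterate changes only on a kept instance with nonzero gradient, and then moves within $\operatorname{span}(w_t,x_t)$;
- the output is the last iterate.

After rescaling, this covers SGD for the SVM with any step sizes and weight decay, combined with a gradient threshold or with gradient-norm importance sampling.

**Theorem 1.** *Let $d\ge3$. For some $w^*$, an $\varepsilon$-accurate gradient-based learner keeps at least $(d-2)\ln(1/\varepsilon)$ instances in expectation.*

*Proof.* Take $w^*\perp w_1$ and let $\theta_t$ be the angle between $w_t$ and $w^*$. Put $z=y_tx_t$, and let $\Pi$ project onto a plane containing $w_t$ and $w^*$. The distance from $w^*$ to $\operatorname{span}(w_t,z)$ is at least $\sin\theta_t\,\|z-\Pi z\|/\|z\|$. So an update raises $\ln(1/\sin\theta_t)$ by at most
$$X=\ln\big(\|z\|/\|z-\Pi z\|\big).$$

The variable $e^{-2X}$ has law $\mathrm{Beta}(\frac{d-2}2,1)$, so $\mathbb EX=1/(d-2)$. Moreover $X$, $\|z\|$ and the direction of $\Pi z$ are independent. Fix the last two. The gradient is nonzero when $\langle w_t,z\rangle<c_t$, and its norm is then $\|z\|$. Since $c_t\ge0$, the probability of an update is nonincreasing in $X$. Hence, given the past,
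$$\mathbb E[X\,\mathbf 1_{\rm update}]\le\Pr(\text{update})/(d-2).$$
Sum over $t$. Initially $\ln(1/\sin\theta_1)=0$, and by Jensen's inequality the final expectation is at least $\ln(1/\varepsilon)$. ∎

### 3.3 Shrinking by loss value

Fix $\zeta\in(0,1/10]$. Let $\sigma_j=\zeta e^{-\zeta(j-1)}$, and let $J$ be the first index with $\sigma_J\le\varepsilon/2$. Put
$$u_j=\ln(n\sigma_j/d),\qquad t_j=\sqrt{2(1-\zeta)u_j},\qquad T_j=\sigma_jt_j,\qquad d'=(1+\zeta)d.$$

**Algorithm 1** (SGD with loss shrinking)

- Keep the first $\lceil\zeta d\rceil$ instances, and let $w$ be the normalized sum of their vectors $yx$.
- For $j=1,\dots,J$, and for each of the next $n_j=\lfloor ne^{-\zeta u_j/4}\rfloor$ instances:
  - If $\max(1-y\langle w,x\rangle,0)\ge1+T_j$, keep the instance, add $(T_j/d')\,yx$ to $w$, and normalize.
- Return $w$.

The threshold exceeds 1, so the algorithm discards even misclassified instances unless they are confidently misclassified.

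**Theorem 2.** *There is $C=C(\zeta)$ such that, if $C\le U\le L\le d/C$, Algorithm 1 is an $\varepsilon$-accurate one-pass learner. For every $w^*$, the expected number of instances it keeps is at most*
$$(1+O(\zeta))\,d\ln(L/U)+O(\zeta)\,d,$$
*with absolute constants in $O(\cdot)$.*

*Proof.* The $u_j$ have spacing $\zeta$ and lie in $[U+\ln\zeta,L]$. For large $C$ we get $\sum n_j\le n/2$, so the data suffice. Let $\theta$ be the angle between $w$ and $w^*$, and let $\psi=-\ln\cos^2\theta$.

By Gaussian concentration and $n\le de^{d/C}$, the following holds except with probability $e^{-\Omega_\zeta(d)}$. All instances have $\|x\|^2\le d'$. The initial sum, of $m=\lceil\zeta d\rceil$ terms, has component at least $m/2$ along $w^*$, and squared norm at most $2md$ orthogonal to it. Thus initially $\cos\theta>0$ and $\psi\le\psi_0:=\ln(1+8/\zeta)$.

*Progress per update.* Before normalization, an update in phase $j$ does not decrease $\langle w,w^*\rangle$, and it leaves $\|w\|^2\le1-T_j^2/d'$. So $\psi$ falls by at least $1/c_j$, where $c_j=d'/T_j^2$.

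*Progress per phase.* We claim that phase $j$ ends with $\sin\theta\le\sigma_j$, that is, with $\psi\le\psi_j:=-\ln(1-\sigma_j^2)$. The variable $y\langle w,x\rangle$ has the law of $|g_1|\cos\theta+g_2\sin\theta$, for independent standard normals $g_1,g_2$. While $\sin\theta>\sigma_j$, an instance is therefore kept with probability at least
$$\Pr(|g_1|\le\sigma_j)\Pr(g_2\le-t_j-1)\ \ge\ \sigma_je^{-(1-\zeta/2)u_j}=\frac dn\,e^{\zeta u_j/2}\ \ge\ \frac{8d}{n_j}.$$
By induction, phase $j$ makes at most $c_j\psi_{j-1}=O_\zeta(d/U)<d$ updates. A Chernoff bound shows that the claim first fails at phase $j$ with probability at most $e^{-d}$.

*Counting.* Suppose that nothing fails. The $c_j$ increase, so summation by parts bounds the number of updates by
$$c_1\psi_0+\sum_{j=2}^Jc_j(\psi_{j-1}-\psi_j)+c_J\psi_J.$$
The outer terms are $O_\zeta(d/U)$, hence at most $\zeta d$. The $j$-th middle term is $(1+O(\zeta))\,d\zeta/u_j$, and $\sum_{j\ge2}\zeta/u_j\le\ln(L/U)+\zeta$. The output satisfies $\|w-w^*\|^2\le2\sigma_J^2\le\varepsilon^2/2$.

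The total failure probability is $e^{-\Omega_\zeta(d)}$. For large $C$ this is below both $\varepsilon^2/8$ and $1/n$, which proves both assertions. ∎

## 4 Theoretical Analysis

Both lower bounds divide the margins into disjoint bands and show that the learner must keep many instances from each band.

### 4.1 Guesses, margins and information

A round with $B=\emptyset$, or on an instance whose label was already revealed, tells the learner nothing. Every other round reveals $y_i$. In such a round, fix a label $\hat y$ with $-\hat y\in B$ and call it the *guess*. The round is a *mistake* if $y_i\ne\hat y$. Every mistake is a kept instance, so it suffices to count mistakes.

Let $D=d-1$ and write $x=(s,\xi)\in\mathbb R\times\mathbb R^D$. We draw $\omega\sim N(0,I_D/D)$ and take $w^*$ to be the unit vector along $(1,\omega)$. The label of $x$ is the sign of
$$h_\omega(x)=s+\langle\omega,\xi\rangle,$$
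and we call $|h_\omega(x)|$ its *margin*. A bound proved for this random $w^*$ holds for some fixed $w^*$.

We write $\gamma$ for standard Gaussian measure. Bounding its density by the maximum gives
$$\gamma(\text{any ball of radius }t\sqrt D\text{ in }\mathbb R^D)\le(2t)^D.\tag{1}$$

**Conventions.** Fix $\zeta\in(0,1/4]$, then a large constant $C_1=C_1(\zeta)$. Let $d$ and $L$ be large in terms of both, and assume $1\le U\le L$. Put $U'=\max(U,C_1\ln L)$. A *level* is a number $u=(1-\zeta)^jL$, for an integer $j\ge0$, such that $(1-\zeta)^2u\ge U'$. Since $u\ge C_1\ln L$, fixed powers of $L$ are negligible beside the exponentials in $u$ that appear below.

We have $\ln(L/U')\ge(1-\zeta)\ln(L/U)$. Hence
$$\#\text{levels}\ \ge\ (1-\zeta)^2\zeta^{-1}\ln(L/U)-2.\tag{2}$$
The *band* of level $u$ is $(\delta,\Delta]$, where
$$\Delta=e^ud/n\le1,\qquad\delta=\Delta e^{-\zeta u}.$$
Different levels have disjoint bands. From now on, fix a level.

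Write the output as $\hat w=(\hat w_1,\hat w')$ and let $\hat\omega=\hat w'/\hat w_1$ (or $0$ if $\hat w_1=0$). If $\|\omega\|\le2$ and $\|\hat w-w^*\|\le\delta/10$, then $\|\hat\omega-\omega\|\le\delta$. Since $\delta\ge\varepsilon e^{\zeta U'}$, Markov's inequality gives, for an $\varepsilon$-accurate learner,
$$\Pr(\|\hat\omega-\omega\|>\delta)\le\zeta/4.\tag{3}$$

Next split $\omega$ into a coarse and a fine part. With $R=\Delta/L^3$, write
$$\omega=V+Rg/\sqrt D,\qquad V\sim N\big(0,(1-R^2)I_D/D\big),\qquad g\sim N(0,I_D),$$
where $V$ and $g$ are independent. Call instance $i$ *near* if $|h_V(x_i)|\le\Delta/2$, and *wild* if $|h_\omega(x_i)-h_V(x_i)|>\Delta/2$. A near instance that is not wild has margin at most $\Delta$. Given $V$ and all the $\xi_i$, instances are near independently, each with probability at most $\Delta/2$.

Finally, define a reference experiment $Q$ in which the revealed labels are drawn without looking at $g$:

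- on a near instance, the guess is wrong with probability $e^{-u}$;
- on any other instance, the label differs from $\operatorname{sign}h_V(x_i)$ with probability $e^{-L}$.

Extend the learner arbitrarily to histories that no halfspace produces.

**Lemma 1.** *The expected number of wild instances is at most $d/L^2$. There is also a random variable $Z\ge0$ with $\mathbb EZ\le4d$ such that the following holds at every time of the real run. Let $M$ count the mistakes so far on near instances. Let $e^{-\Lambda}$ be the $Q$-probability of the labels revealed so far, given $V$, the features and the coins. Then $\Lambda\le uM+Z$.*

*Proof.* We have $\mathbb E\exp(\langle g,\xi\rangle/(2\sqrt D))=(1-\frac1{4D})^{-D/2}\le2$. So each of the $n=de^L$ instances is wild with probability at most $4e^{-L^3/4}$. This gives the first claim.

An instance that is not near, and whose label disagrees with $V$, is wild. Since $-\ln(1-p)\le2p$ for $p\le1/2$, we may take
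$$Z=2e^{-u}\,\#\text{near}+2e^{-L}n+L\,\#\text{wild}.\qquad∎$$

### 4.2 Any order and any number of passes

The idea is that a few mistakes leave a large cell of hypotheses consistent with the revealed labels. A large cell cut out by random hyperplanes cannot be very thin in the directions of many instances. So most of those mistakes have margin above $\delta$.

In this subsection, set
$$\zeta=\tfrac14,\qquad\alpha=\tfrac1{100},\qquad\eta=e^{-3\alpha u},\qquad m=\lfloor\alpha d\rfloor,\qquad k=\lfloor\alpha^2d\rfloor.$$
Then $\delta/R\le\eta^7$. Let $a_i=\xi_i/\sqrt D$ and
$$\ell_i(g)=h_\omega(x_i)/R=h_V(x_i)/R+\langle a_i,g\rangle.$$
Let $A_I$ be the matrix with rows $a_i$, $i\in I$. Call $I$ *admissible* if it is the union of at most $m$ near instances and at most $2d/L$ arbitrary instances.

**Property 1.** The features and $V$ satisfy:

- (i) $\|A_I\|_{\rm op}\le L$ whenever $|I|\le d$;
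- (ii) $\|A_I^\top\lambda\|\ge\eta\|\lambda\|$ for all $\lambda$, whenever $I$ is admissible.

**Lemma 2.** *Property 1 holds with probability at least $1-e^{-d}$.*

*Proof.* A $d\times D$ standard Gaussian matrix has norm above $\sqrt d+\sqrt D+t$ with probability at most $e^{-t^2/2}$ [5]. Take $t=L\sqrt D/2$ and sum over the at most $e^{d(L+1)}$ sets of size $d$. Thus (i) fails with probability at most $e^{-2d}$.

For each $I$ with $|I|\le2\alpha d$, fix an $(\eta/L)$-net of the unit sphere of $\mathbb R^I$ with at most $(3L/\eta)^{2\alpha d}$ points. If (i) holds and (ii) fails, then $\|A_I^\top\lambda\|\le2\eta$ for some admissible $I$ and some net point $\lambda$. For fixed $I$ and $\lambda$, this has probability at most $(4\eta)^D$ by (1).

Given the $\xi_i$, any $j$ specified instances are all near with probability at most $\Delta^j$. Also
$$\sum_{j\le m}\frac{(n\Delta)^j}{j!}\le e^{\alpha du+d},\qquad\sum_{j\le2d/L}\frac{n^j}{j!}\le e^{3d}.$$
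The union bound is therefore $e^{\alpha du+4d}(3L/\eta)^{2\alpha d}(4\eta)^D\le e^{-\alpha du}\le e^{-2d}$. ∎

**Lemma 3.** *Assume Property 1. For a set $T$ of instances and any signs $y_i$, let $P=\{g:y_i\ell_i(g)\ge0\ \forall i\in T\}$, and suppose $\gamma(P)\ge e^{-2ku}$. Let $S\subseteq T$ consist of near instances, with $k/2\le|S|\le k$. Then*
$$P'=\{g\in P:|\ell_i(g)|\le\eta^7\ \ \forall i\in S\}\quad\text{satisfies}\quad\gamma(P')\le4^{-k}\gamma(P).$$

*Proof.* Absorb the signs into $\ell_i$ and $a_i$, which preserves Property 1. Let $\bar g=\mathbb E[g\mid g\in P]$, a point of $P$. Jensen's inequality, applied to $e^{\langle\bar g,g\rangle}$, gives $\|\bar g\|^2\le2\ln(1/\gamma(P))\le dL$.

*Step 1: few constraints are nearly tight at $\bar g$.* Let $H=\{i\in T:\ell_i(\bar g)\le\eta^2\}$. Suppose that $H$ contains a set $I$ of $m$ near instances. By (ii), the vector $(\ell_i(g))_{i\in I}$ has density at most $\eta^{-m}$ under $\gamma$. Given $g\in P$, its entries are nonnegative, and with probability at least $1/2$ they sum to at most $2m\eta^2$. This simplex has volume at most $(2e\eta^2)^m$. So
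$$\gamma(P)\le2(2e\eta)^m<e^{-2ku},$$
a contradiction. Hence $H$ contains fewer than $m$ near instances.

If $i\in H$ is not near, then $|\langle a_i,\bar g\rangle|\ge L^3/3$. By (i), the squares $\langle a_i,\bar g\rangle^2$ sum to at most $dL^3$ over any $d$ or fewer instances. So $H$ contains at most $d/L$ instances that are not near.

*Step 2: $P$ has a deep point.* We find $v$ with $\|v\|\le\sqrt d$ and $\ell_i(\bar g+v)\ge\eta^4$ for all $i\in T$. By the minimax theorem, it suffices that every probability vector $\lambda$ on $T$ satisfies
$$\sum_i\lambda_i\ell_i(\bar g)+\sqrt d\,\Big\|\sum_i\lambda_ia_i\Big\|\ge\eta^4.\tag{4}$$
We may assume that the first sum is below $\eta^4$. Then $\lambda$ has mass at most $\eta^2$ outside $H$. So $I=H\cup\{i:\lambda_i>\eta^2L/d\}$ is admissible and has mass at least $1/2$. By (ii),
$$\sqrt d\,\Big\|\sum_{i\in I}\lambda_ia_i\Big\|\ge\eta/2.$$
The rest of $\lambda$ is a convex combination of vectors $(\eta^2L/d)\mathbf 1_{I'}$ with $|I'|\le d$. By (i),
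$$\sqrt d\,\Big\|\sum_{i\notin I}\lambda_ia_i\Big\|\le\eta^2L^2.$$
Since $\eta/2-\eta^2L^2\ge\eta^4$, this proves (4). Put $g_0=\bar g+v$.

*Step 3: there is room around $g_0$.* Let
$$K=\{v:\|v\|\le\sqrt d,\ \ |\langle a_i,v\rangle|\le\eta^4\ \ \forall i\le n\},$$
so that $g_0+K\subseteq P$. Draw $v\sim N(0,\eta^{10}I_D)$. Since $\|a_i\|\le L$, each slab condition fails with probability at most $e^{-L}$.

By Šidák's inequality [11], a centred Gaussian vector lies in an intersection of symmetric slabs with probability at least the product of the separate probabilities. Here that product is at least $e^{-2d}$. The norm condition fails with probability at most $e^{-4d}$. So $\Pr(v\in K)\ge e^{-3d}$.

Take a maximal family $v_1,\dots,v_N\in K$ whose images under $A_S$ are more than $L\eta^7$ apart in the maximum norm. Cubes of side $2L\eta^7$ around these images cover $A_SK$. By (ii), $A_Sv$ has density at most $\eta^{-6|S|}$. Therefore
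$$e^{-3d}\le N(2L\eta)^{|S|}.\tag{5}$$

*Step 4: $P$ contains many disjoint copies of $P'$.* By convexity, the sets
$$P_r=(1-1/L)P'+(g_0+v_r)/L,\qquad r=1,\dots,N,$$
lie in $P$. They are disjoint, because each $\ell_i$ with $i\in S$ varies by at most $\eta^7$ on $P'$.

Since $\|g_0+v_r\|^2\le9dL$, the map from $P'$ to $P_r$ increases squared norms by at most $9d$. Its Jacobian is at least $e^{-d}$. So $\gamma(P_r)\ge e^{-6d}\gamma(P')$. With (5), this gives
$$\gamma(P')\le e^{9d}(2L\eta)^{k/2}\gamma(P)\le4^{-k}\gamma(P).\qquad∎$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds if $d\ge C$, $U\ge1$ and $L\ge CU$. For every $\varepsilon$-accurate assisted learner there is a $w^*$ for which it keeps at least $c\,d\ln(L/U)$ instances with probability at least $1/2$.*

*Proof.* Fix a level. Given $V$, the features and the coins, the learner is a decision tree on the labels. Cut the tree at the $k$-th mistake on a near instance. Each leaf corresponds to a cell $P$ of the form in Lemma 3. It is reached with probability $\gamma(P)$, and at that leaf $g$ has law $\gamma$ conditioned on $P$.

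At most $e^{3ku/2}$ leaves have $\Lambda\le3ku/2$. Lemma 1 therefore gives
$$\Pr\big(\gamma(P)<e^{-2ku}\big)\le\Pr(Z>ku/2)+e^{-ku/2}\le\frac{8d}{ku}+e^{-ku/2}.$$
Consider a leaf with $\gamma(P)\ge e^{-2ku}$.

If the learner has stopped there before $k$ near mistakes, then by (1) it achieves $\|\hat\omega-\omega\|\le\delta$ with conditional probability at most $(2\eta^7)^De^{2ku}\le e^{-d}$. By (3), such leaves have total probability at most $1/16+e^{-d}$.

Otherwise the leaf has $k$ near mistakes. Assume Property 1, and apply Lemma 3 to each of their subsets of size at least $k/2$. Except with conditional probability $2^{-k}$, more than half of these mistakes have margin above $R\eta^7\ge\delta$.

Finally, at least $k/4$ instances are wild with probability at most $4d/(kL^2)$. Adding these bounds and Lemma 2, the band contains at least $k/4$ mistakes with probability at least $3/4$.

By Markov's inequality, with probability at least $1/2$ this happens for at least half of the levels. By (2) there are at least $\ln(L/U)$ levels, and their bands are disjoint. The learner then makes at least $(k/8)\ln(L/U)$ mistakes. ∎

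**Corollary 1.** *Let $d$ and $n/d$ exceed an absolute constant. Consider any self-directed learner that must predict the labels of all $n$ independent uniform points of the sphere in $\mathbb R^d$. For some homogeneous halfspace, it makes $\Omega(d\ln\ln(n/d))$ mistakes with probability at least $1/2$.*

*Proof.* Run the learner on the points $x_i/\|x_i\|$ with $B=\{-\hat y\}$, so that the kept instances are its mistakes. At the end, output any unit vector consistent with all labels.

For $tn\ge8$, some consistent halfspace has error above $t$ with probability at most $2(2en/d)^d2^{-tn/2}$ [1]. The error is the angle to $w^*$ divided by $\pi$. So the learner is $\varepsilon$-accurate with $\varepsilon=C_0Ld/n$, for an absolute constant $C_0\ge1$. Apply Theorem 3 with $U=\ln(C_0L)$. ∎

### 4.3 One pass and the exact constant

In one pass, the guessing rule is chosen before the instance is drawn. We show that a fixed rule can concentrate its mistakes at small margins for only very few targets $\omega$.

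Let $\zeta\le1/20$. For measurable $f:\mathbb R^d\to[0,1]$, define
$$F_b(\omega)=2\int f(x)\,\mathbf 1\{0\le h_\omega(x)\le b\}\,d\gamma(x),\qquad G(f)=\{\omega:F_\delta(\omega)>\zeta F_\Delta(\omega)+\Delta e^{-2u}\}.$$

**Lemma 4.** *For every $f$ and every value of $V$,*
$$\Pr(\omega\in G(f)\mid V)\le\pi_0:=\exp\big(-(1-5\zeta)\zeta uD\big).$$

*Proof.* Put $\kappa=e^{\zeta^2u}$. We first prove a packing bound.

**Claim.** If $\kappa^3\delta\le r\le\Delta/L^2$, then a ball of radius $r$ contains fewer than $\kappa^{\zeta D}$ points of $G(f)$ at mutual distances at least $\rho=r/\kappa$.

Suppose that $W$ is such a set with $|W|\ge\kappa^{\zeta D}$, in a ball centred at $v$. Translate $W$ by $-v$ and use $s+\langle v,\xi\rangle$ as the new coordinate $s$. In these coordinates $2\,d\gamma(x)\le ds\,d\gamma(\xi)$.

Let $p$, $p'$ and $q$ be the fractions of $\omega\in W$ for which $s+\langle\omega,\xi\rangle$ lies in $[0,\infty)$, $[0,\Delta]$ and $[0,\delta]$, respectively. Averaging the definition of $G(f)$ over $W$ gives
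$$\iint(q-\zeta p')_+\,ds\,d\gamma(\xi)>\Delta e^{-2u}.\tag{6}$$
We show that the integral is smaller.

*Step 1: negligible regions.* Call $\xi$ *typical* if
$$\operatorname{avg}_{\omega\in W}\,|\langle\omega,\xi\rangle|\,\mathbf 1\{|\langle\omega,\xi\rangle|>ru\}\le re^{-3u}.$$
The left side has mean at most $re^{-u^2/2}$, so $\xi$ is atypical with probability at most $e^{-3u}$. For typical $\xi$, at most a fraction $e^{-3u}$ of $W$ has $|\langle\omega,\xi\rangle|>\Delta/4$, because $ru\le\Delta/4$.

For every $\xi$ we have $\int q\,ds=\delta\le\Delta/4$. Hence each of the following regions contributes at most $\Delta e^{-3u}$ to (6):

- $\xi$ is atypical;
- $\xi$ is typical and $|s|>\Delta/2$;
- $|s|\le\Delta/2$ and $q\le e^{-3u}$.

Outside these regions, a positive integrand implies $p\le p'+e^{-3u}\le2p'\le2q/\zeta$.

Fix $s$ with $|s|\le\Delta/2$, and one of the at most $5u$ powers of two $\beta\in(e^{-3u},1]$. Let $Y$ be the set of remaining $\xi$ with a positive integrand and $\beta/2<p\le\beta$. On $Y$ we have $q\ge\zeta\beta/4$ and $q>e^{-3u}$.

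*Step 2: a determinant bound.* For $\xi\in Y$, let $\Sigma$ be the average of $\omega\omega^\top$ over the $q|W|$ points counted by $q$. Open cubes of side $\rho/\sqrt D$ around these points are disjoint. The uniform distribution on their union has entropy $\ln(q|W|)+D\ln(\rho/\sqrt D)$ and covariance at most $\Sigma+(\rho^2/D)I$. Gaussians maximize entropy for a given covariance, so
$$\ln\det(I+D\Sigma/\rho^2)\ge2\ln(q|W|)-3D\ge\zeta^3uD.$$
The function $t\mapsto\ln\det(I+t\Sigma/\rho^2)$ is concave and vanishes at $0$. As $5\zeta^{-3}\le D$, we obtain
$$\det(I+5\zeta^{-3}\Sigma/\rho^2)\ge e^{5u}.\tag{7}$$

*Step 3: change of variables.* Let $\varphi$ be a convex function with $\varphi'(t)=\min(1,\max(0,t/\delta))$, and let
$$\Phi(\xi)=\frac1{ru\beta}\operatorname{avg}_{\omega\in W}\varphi(s+\langle\omega,\xi\rangle).$$
On $Y$ we have $\|\nabla\Phi\|\le1$, and typicality gives $|\langle\xi,\nabla\Phi\rangle|\le2$. Almost everywhere on $Y$,
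$$\nabla^2\Phi=\frac{q\,\Sigma}{ru\beta\delta}\ \succeq\ \frac{\zeta\kappa}{4u}\cdot\frac\Sigma{\rho^2}\ \succeq\ 5\zeta^{-3}\frac\Sigma{\rho^2}.$$
The map $\xi\mapsto\xi+\nabla\Phi(\xi)$ is Lipschitz, and it is injective because $\Phi$ is convex. The image of $Y$ has Gaussian measure at most 1. The area formula and (7) give
$$1\ge\int_Y\det(I+\nabla^2\Phi)\,e^{-\langle\xi,\nabla\Phi\rangle-\|\nabla\Phi\|^2/2}\,d\gamma\ge e^{5u-3}\gamma(Y).$$
So the integral in (6) is at most $3\Delta e^{-3u}+5u\Delta e^{3-5u}<\Delta e^{-2u}$. This contradiction proves the Claim.

*Step 4: covering.* Except with probability $e^{-2DL}$, $\omega$ lies within $\Delta/L^2$ of $V$. Start with this ball and apply the Claim repeatedly. Each round covers the part of $G(f)$ in a ball of radius $r$ by at most $\kappa^{\zeta D}$ balls of radius $r/\kappa$.

Since $\Delta/\delta=\kappa^{1/\zeta}$, at most $1/\zeta$ rounds leave at most $\kappa^D$ balls of radius below $\kappa^3\delta$. By (1),
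$$\Pr(\omega\in G(f)\mid V)\le(2\kappa^4\delta/R)^D+e^{-2DL}\le(\kappa^5\delta/\Delta)^D=\pi_0.\qquad∎$$

**Theorem 4.** *For every $\zeta\in(0,1/20]$ there is $C=C(\zeta)$ such that the following holds if $d,L\ge C$ and $1\le U\le L$. For every $\varepsilon$-accurate one-pass learner there is a $w^*$ for which the expected number of kept instances is at least*
$$(1-14\zeta)\,d\ln(L/U)-2\zeta d.$$

*Proof.* Fix a level. The coins and the first $t-1$ rounds determine the guess $\hat y_t(x)\in\{-1,+1,\text{none}\}$ that the learner would make on $x_t=x$. Let
$$f_t(x)=\tfrac12\mathbf 1\{\hat y_t(x)=-1\}+\tfrac12\mathbf 1\{\hat y_t(-x)=+1\},$$
and write $F^t_b$ for the corresponding $F_b$. Since $h_\omega$ is odd, $F_b^t(\omega)$ is the conditional probability that round $t$ is a mistake of margin at most $b$.

Put $n_0=\lceil ne^{-u}\rceil$. Let $\tau$ be the $n_0$-th round with $\omega\in G(f_t)$, or $n$ if there are fewer such rounds. Let $E$ be the event that there are at least $n_0$ such rounds, or that $\|\hat\omega-\omega\|\le\delta$. This event is determined by $\omega$ and the run up to time $\tau$. By (3), $\Pr(E)\ge1-\zeta$.

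Under $Q$, the run is independent of $\omega$ given $V$. Lemma 4, Markov's inequality and (1) give
$$Q(E)\le e^u\pi_0+(2\delta/R)^D\le(e^u+1)\pi_0.$$

Evaluate $\Lambda$ and $M$ of Lemma 1 at time $\tau$. The experiment $Q$ reproduces the real run up to $\tau$ with conditional probability $e^{-\Lambda}$. So $Q(E)\ge\mathbb E[\mathbf 1_Ee^{-\Lambda}]$. With $k=(1-7\zeta)\zeta d$, this yields
$$\Pr(E,\ M\le k,\ Z\le4d/\zeta)\le e^{uk+4d/\zeta}(e^u+1)\pi_0\le\zeta.$$
Hence $\Pr(M>k)\ge1-3\zeta$. Removing the wild instances, we get
$$\mathbb E\sum_{t\le\tau}F_\Delta^t(\omega)\ge(1-3\zeta)k-d/L^2.$$

Few of these mistakes have margin at most $\delta$. At most $n_0$ rounds up to $\tau$ have $\omega\in G(f_t)$, and $F^t_\delta\le\delta$ always. Thus
$$\sum_{t\le\tau}F_\delta^t(\omega)\le\zeta\sum_{t\le\tau}F_\Delta^t(\omega)+n\Delta e^{-2u}+n_0\delta\le\zeta\sum_{t\le\tau}F_\Delta^t(\omega)+3de^{-\zeta u}.$$
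Subtracting, the band contains at least $(1-12\zeta)\zeta d$ mistakes in expectation. Sum over the levels and use (2). ∎

## 5 Conclusions

For noiseless Gaussian linear classification with $d$ and $n/d$ large, no Assistant in our model can reach error $O(d/n)$ while keeping fewer than order $d\ln\ln(n/d)$ instances. In hindsight, $d$ support vectors determine the hard-margin SVM, so the doubly logarithmic factor is the cost of not knowing them in advance. In one pass with $\ln(n/d)\ll d$, the loss threshold proposed in [14], suitably scheduled, is optimal including its leading constant. The gradient threshold needs order $d\ln(n/d)$ instances.

Our bounds count kept instances and do not charge for evaluating the filter. The exact constant for several passes remains open, as do the cases of noisy labels and other feature distributions.
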